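# Safe Skipping of POMDP Replanning: A Sharp Quasi-NP-Hardness Threshold for Every Positive Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong and Indelman certify that an action planned $k$ steps ahead in a POMDP stays optimal whatever is observed, so that replanning can be skipped. Their test needs this action to beat the others by a factor $\rho^{2k}$, where $\rho$ is the ratio of the largest to the smallest observation probability. We determine how far an efficient test can lower this margin. We treat explicitly given finite POMDPs with nonnegative rewards, positive $Q$-values and positive observation probabilities. To each sensor with $q$ observations we attach a single-letter constant $\Gamma\le(1-1/q)\log\rho$. For fixed $q$ and $\varepsilon>0$, a polynomial-time test with access to a planner's $Q$-values certifies every instance whose worst-case margin is at least $e^{(\Gamma+\varepsilon)k}$. For every fixed rational sensor with $\Gamma>\varepsilon$, no polynomial-time test does so at margin $e^{(\Gamma-\varepsilon)k}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$. For a binary symmetric sensor the threshold is $\rho^{k/2}$.

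## 1 Introduction

An online POMDP planner normally runs again after every observation. Kong and Indelman [1] showed how to prove in advance that some of these runs are unnecessary. After $k$ steps, every posterior lies within a factor $1/C_k=\rho^k$ of the belief predicted without observations. If the planned action beats its rivals at the predicted belief by a factor $C_k^{-2}$, no observation sequence can overturn it.

The factor $C_k$ ignores the dynamics and charges the worst case at every step. An algorithm that inspects the whole model might do much better. Enumerating all observation sequences, for instance, needs no margin at all, but takes exponential time. We ask which margin can be reached in polynomial time.

Under a standard complexity assumption, the answer is $e^{\Gamma k}$ up to an arbitrarily small change of the exponent, where $\Gamma$ depends on the sensor alone. The exponent of [1] can always be at least halved, and for binary symmetric sensors it can be divided by four. Exponential growth in $k$ is unavoidable for every informative sensor.

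The main difficulty is the lower bound. With a positive sensor, one observation changes a likelihood by a bounded factor. A gap of $e^{\Omega(k)}$ therefore needs a witness that survives the corruption of a constant fraction of the observations. The only available verifier is the hidden Markov chain, which has little memory and makes a single pass. We construct a decoder that works under these restrictions and succeeds on every error pattern.

Our contributions, under the assumptions of Section 3, are the following.

- A linear program certifies skipping at margin $e^{(\Gamma+\varepsilon)k}$. For fixed $q$ and $\varepsilon$ it takes polynomial time, given planner calls (Theorem 1). The calls can be removed when the action and observation sets are fixed and the lookahead is $O(k)$ (Proposition 1).
- For every fixed rational sensor with $\Gamma>\varepsilon$, certification at margin $e^{(\Gamma-\varepsilon)k}$ is hard under reductions of time $N^{O(\log\log N)}$ (Theorem 2).
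- The same threshold governs upper and lower bounds on future $Q$-values (Corollary 1).

## 2 Related Work

*Skipping Replanning.* Honda et al. [2] learn when to replan, and Musavi et al. [3] schedule updates in time-varying MDPs by regret. We study the guarantee of [1], which covers every allowed observation sequence.

*Worst-Case Posteriors.* The closest hardness result we know is due to van der Maas and Junges [4]. They show that finding a bounded trace of a hidden Markov model with high conditional risk is strongly NP-hard, and that maximizing the risk is APX-hard. Without a length bound, the largest likelihood ratio of two labelled Markov chains cannot be approximated by any algorithm [5]. Strong inapproximability is also known for the max word problem [6] and for POMDP values [7]. These results do not fix a noisy sensor, and they do not identify an optimal exponent. Our bounds match for each positive sensor, under an assumption somewhat stronger than $\mathrm P\ne\mathrm{NP}$.

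*Codes and Streaming.* Gupta and Zhang [8] and Gupta, Guruswami and Singhal [9] decode corrupted streams in small space with randomized algorithms. The latter already decode recursively on tensor codes whose factors have distance close to one. We use that structure, with confidences as in [8,10] and the majority vote of [11]. What we add is an error-free one-pass decoder with $O(\log N\log\log N)$ bits of nondeterministic memory. We also use the standard amplification of gaps by composition [12]. Our rounding argument is a form of Plotkin's averaging [13], and $\Gamma$ resembles the zero-rate error exponent of a channel [14].

## 3 POMDP Preliminaries

A POMDP $\langle\mathcal X,\mathcal A,\mathcal Z,\mathbb P_T,\mathbb P_Z,r,b_0\rangle$ is given by explicit rational tables, with $n=|\mathcal X|$ and $r(x,a)\ge0$. Logarithms are natural unless marked otherwise. Let $Q(b,a)$ be the optimal $Q$-value with lookahead $L$. It is a maximum of linear functions of $b$ with nonnegative coefficients, and the same formula extends it to nonnegative vectors $u$. Writing $f_a(x)=Q(\delta_x,a)$ for its value at a point mass, we have

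$$\max_x u(x)f_a(x)\le Q(u,a)\le\sum_x u(x)f_a(x).\tag{1}$$

An *instance* consists of a POMDP, the lookahead $L\ge0$ in unary, a plan $a_0,\dots,a_k$ with $k\ge1$, and an allowed observation set $\bar{\mathcal Z}\subseteq\mathcal Z$ of size $q$. For $z\in\bar{\mathcal Z}^k$, let $b_k^z$ be the posterior after executing $a_{0:k-1}$ and observing $z$. Throughout we assume:

- $\mathbb P_Z(\cdot\mid x)$ is positive on $\bar{\mathcal Z}$ for every state $x$.
- $Q(b_k^z,a)>0$ for all $z\in\bar{\mathcal Z}^k$ and all actions $a$.

Let $\rho$ be the ratio of the largest to the smallest observation probability, over all states and allowed observations. With $\phi$ the predicted belief and $C_k=\rho^{-k}$, the bound underlying Theorems 4 and 5 of [1] is

$$C_k\,Q(\phi,a)\le Q(b_k^z,a)\le C_k^{-1}Q(\phi,a).\tag{2}$$

The first assumption is needed for (2). If zero probabilities were simply omitted from the ratio, a noiseless sensor would give $C_k=1$.

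## 4 Skipping Replanning by Linear Programming

### 4.1 Definition

The *margin* of an instance is

$$M=\min_{z\in\bar{\mathcal Z}^k}\ \min_{a\ne a_k}\frac{Q(b_k^z,a_k)}{Q(b_k^z,a)}.$$

Replanning at step $k$ can be skipped for all allowed observations exactly when $M\ge1$. A *test* is a deterministic algorithm that accepts only if $M\ge1$. It has *rate* $\theta$ if it accepts whenever $M\ge e^{\theta k}$. Smaller rates are better. To skip several steps, one runs a test for each.

We separate the cost of skipping from the cost of planning. A test may make *planner calls*, each of which returns $Q(b,a)$ for a rational belief $b$ supported on the states reachable at time $k$. For fixed $L$ these calls take polynomial time anyway.

With exact planning values, the test of [1] accepts when $Q(\phi,a_k)\ge\rho^{2k}Q(\phi,a)$ for all $a\ne a_k$. Instances whose $Q$-values do not depend on the belief show that it has no rate below $2\log\rho$.

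A *sensor* is a finite set $\mathcal S$ of distributions on $\mathcal Z$, each positive on $\bar{\mathcal Z}$. An instance *uses* $\mathcal S$ if every row $\mathbb P_Z(\cdot\mid x)$ belongs to $\mathcal S$. Define

$$\Gamma=\max_{\mu}\ \mathbb E\big[\log s(z)-\log s(z')\big],\tag{3}$$

where $\mu$ ranges over distributions on $\mathcal S\times\bar{\mathcal Z}$, and $(s,z),(s',z')$ are independent samples from $\mu$. Thus $\Gamma$ is the largest expected loss of log-likelihood caused by resampling the observation independently.

### 4.2 Performance Guarantees

**Theorem 1.** *Fix $q$ and $\varepsilon\in(0,1]$. There is a polynomial-time test with planner calls that has rate $\Gamma+\varepsilon$ on the instances using any given sensor with $q$ allowed observations. Its running time is $(2n)^{O(\log q/\varepsilon)}$ times a polynomial in the input size.*

*Proof.* See Appendix I. ∎

The test solves a game. One player proposes a random observation sequence, together with a trajectory favouring a rival action. The other answers with one trajectory favouring $a_k$. The value of this game is given by a linear program, and it overestimates the worst case by at most $\Gamma k$, apart from lower-order terms.

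The planner can be replaced by the adaptive fully observable bound of [1], with the state revealed at regular intervals.

**Proposition 1.** *If $|\mathcal A|$ and $|\mathcal Z|$ are fixed and $L\le ck$ for a constant $c$, rate $\Gamma+\varepsilon$ is attained in polynomial time without planner calls, for each fixed $\varepsilon>0$.*

*Proof.* See Appendix II. ∎

## 5 Hardness Below the Threshold

A *trellis* is a layered directed graph with one source, one sink and labelled edges. Its *language* is the set of words spelled by its source–sink paths. Our main tool is a code in which a small trellis can recover any one message symbol.

**Lemma 1.** *Let $p>20h$ be prime. There are a map $\mathrm{Enc}:\mathbb F_p^{\{0,1\}^h}\to\mathbb F_p^{p^h}$ and functions $D_i:\mathbb F_p^{p^h}\to\mathbb F_p$, for $i\in\{0,1\}^h$, such that:*

1. *$D_i(w)=y_i$ whenever $w$ differs from $\mathrm{Enc}(y)$ in at most one fifth of the positions.*
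2. *Each set $\{w:D_i(w)=v\}$ is the language of a trellis constructible in time $p^{O(h)}$.*

*Proof.* See Appendix III. ∎

It matters that $D_i$ is defined on every word. An arbitrary word then determines an assignment, and a trellis can exhibit a clause that this assignment violates.

**Theorem 2.** *Fix a rational sensor $\mathcal S$, an allowed set $\bar{\mathcal Z}$ and $0<\varepsilon<\Gamma$. A 3-CNF formula with $N$ variables can be transformed, in time $N^{O(\log\log N)}$, into an instance using $\mathcal S$ such that:*

1. *If the formula is unsatisfiable, then $M\ge e^{(\Gamma-\varepsilon)k}$.*
2. *If it is satisfiable, then $M<1$. Moreover, for some allowed sequence, $a_k$ has value at most $e^{-\varepsilon k/4}$ and its rival has value at least $1-e^{-\varepsilon k/4}$.*

*The instance has two actions, rewards in $\{0,1\}$ and action-independent transitions. For every $L$, the plan is optimal at all steps before $k$, and planner calls just return the immediate reward.*

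*Consequently, no polynomial-time test has rate $\Gamma-\varepsilon$ on the instances using $\mathcal S$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$. Under the Exponential Time Hypothesis [15], there is $c>0$ such that no test of this rate runs in time $\exp(I^{c/\log\log I})$ on inputs of size $I$.*

*Proof.* See Appendix IV. ∎

The threshold also applies to each side of (2) separately.

**Corollary 1.** *For fixed $q$ and $\varepsilon>0$, an upper bound on $\max_zQ(b_k^z,a)$ and a lower bound on $\min_zQ(b_k^z,a)$, each tight within a factor $e^{(\Gamma+\varepsilon)k}$, can be computed in polynomial time with planner calls. For a fixed rational sensor with $\Gamma>\varepsilon$, attaining the factor $e^{(\Gamma-\varepsilon)k}$ for either bound in polynomial time implies $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$.*

*Proof.* See Appendix V. ∎

## 6 Examples

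Let $\Delta$ be Birkhoff's projective diameter of the sensor, that is, the largest value of $\log\frac{s(z)s'(z')}{s(z')s'(z)}$ over $s,s'\in\mathcal S$ and $z,z'\in\bar{\mathcal Z}$. The *symmetric sensor* has one row $s_z$ for each $z\in\bar{\mathcal Z}=\mathcal Z$. This row makes $z$ exactly $\rho$ times as likely as each other observation.

**Proposition 2.** *Every sensor satisfies*

$$\frac\Delta4\ \le\ \Gamma\ \le\ \Big(1-\frac1q\Big)\frac\Delta2\ \le\ \Big(1-\frac1q\Big)\log\rho .$$

*For the symmetric sensor, $\Gamma=(1-1/q)\log\rho$.*

*Proof.* See Appendix VI. ∎

Hence $\Gamma>0$ unless all rows are proportional on $\bar{\mathcal Z}$, and $\Gamma=\Delta/4$ when $q=2$. Table 1 evaluates the formulas.

| Sensor | $2\log\rho$, required by [1] | Threshold $\Gamma$ |
|---|---|---|
| Symmetric, $q=2$, correct with probability $0.6$ | 0.811 | 0.203 |
| Symmetric, $q=4$, correct with probability $0.4$ | 1.386 | 0.520 |
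| Rows $(0.9,0.1)$ and $(0.8,0.2)$ | 4.394 | 0.203 |

*Table 1. Logarithmic margin per skipped step.*

## 7 Conclusions

For every fixed informative sensor in our setting, the best polynomial-time rate is $\Gamma$, up to an arbitrarily small error and assuming $\mathrm{NP}\not\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$. We do not know whether $\mathrm P\ne\mathrm{NP}$ suffices. The degree of our algorithm's running time grows as $1/\varepsilon$, and we make no claim about its practical speed. The lower bound concerns guarantees for all allowed sequences. The unsafe sequence may be very unlikely, so guarantees that tolerate a failure probability are not excluded.

# Supplementary Material

## I Proof of Theorem 1

Put $\kappa=\lceil\log_2n\rceil+1$ and $B=\lceil12\kappa/\varepsilon\rceil$. If $k\le B$, compute $M$ exactly by enumerating the $q^k$ sequences. Otherwise split the $k$ steps into $m=\lceil k/B\rceil\le2k/B$ blocks of length at most $B$.

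**Skeletons.** Let $T_j(x,y,x')$ be the probability of observing $y$ during block $j$ and ending in $x'$, starting from $x$. A *skeleton* $\sigma=(\sigma_0,\dots,\sigma_m)$ lists the states at the block boundaries. For $z=(z^1,\dots,z^m)\in\bar{\mathcal Z}^k$, split into blocks, define

$$F_a(\sigma,z)=\log b_0(\sigma_0)+\sum_{j=1}^m\log T_j(\sigma_{j-1},z^j,\sigma_j)+\log f_a(\sigma_m).$$

Since the sensor is positive, finiteness of this value does not depend on $z$. In $F_a$ we use only skeletons for which it is finite. They exist because the $Q$-values are positive. Put $F_a(z)=\max_\sigma F_a(\sigma,z)$.

Let $u_z(x)=\Pr(z,\,x_k=x)$ be the unnormalized posterior. There are at most $n^{m+1}$ skeletons, so (1) gives

$$F_a(z)\le\log Q(u_z,a)\le F_a(z)+(m+1)\log n.$$

Fix $a\ne a_k$ and set

$$R_a=\max_z\log\frac{Q(b_k^z,a)}{Q(b_k^z,a_k)},\qquad R'_a=\max_z\big[F_a(z)-F_{a_k}(z)\big].$$

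The normalization cancels in the ratio, so

$$|R_a-R'_a|\le(m+1)\log n.\tag{4}$$

**The relaxation.** Let $\nu$ range over distributions of pairs $(\sigma,z)$, and define

$$U_a=\max_\nu\Big[\mathbb E_\nu F_a(\sigma,z)-\max_{\sigma'}\mathbb E_\nu F_{a_k}(\sigma',z)\Big].$$

We claim that

$$R'_a\le U_a\le R'_a+\Gamma k.\tag{5}$$

Point masses give the first inequality. For the second, given a distribution $\xi$ on $\bar{\mathcal Z}$ and $o\in\bar{\mathcal Z}$, put

$$G(o,\xi)=\max_x\Big[\log\mathbb P_Z(o\mid x)-\mathbb E_{o'\sim\xi}\log\mathbb P_Z(o'\mid x)\Big].$$

Pairing each $o\sim\xi$ with a maximizing row yields a distribution $\mu$ in (3). Hence $\mathbb E_{o\sim\xi}G(o,\xi)\le\Gamma$.

Take an optimal $\nu$, and let $\xi_t$ be the law of its $t$-th observation. Fix $z$ and $\sigma'$. Let $\Pi$ be the conditional law of the state trajectory given these observations and this skeleton. For any $z'$, Jensen's inequality gives

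$$F_{a_k}(\sigma',z')-F_{a_k}(\sigma',z)=\log\mathbb E_\Pi\prod_{t=1}^k\frac{\mathbb P_Z(z'_t\mid x_t)}{\mathbb P_Z(z_t\mid x_t)}\ \ge\ \sum_{t=1}^k\mathbb E_\Pi\log\frac{\mathbb P_Z(z'_t\mid x_t)}{\mathbb P_Z(z_t\mid x_t)}.$$

The law $\Pi$ does not depend on $z'$. Averaging $z'$ according to $\nu$ therefore gives

$$F_{a_k}(\sigma',z)\le\mathbb E_{z'\sim\nu}F_{a_k}(\sigma',z')+\sum_tG(z_t,\xi_t).$$

Maximize over $\sigma'$, and then average $z$ according to $\nu$:

$$\mathbb E_\nu F_{a_k}(z)\le\max_{\sigma'}\mathbb E_\nu F_{a_k}(\sigma',z)+\Gamma k.$$

Thus $U_a\le\mathbb E_\nu[F_a(z)-F_{a_k}(z)]+\Gamma k\le R'_a+\Gamma k$, which proves (5).

**Computation.** The objective depends only on the marginals of $\nu$ on the triples $(\sigma_{j-1},z^j,\sigma_j)$. These marginals are exactly the unit flows in a layered graph with at most $n^2q^B$ edges per layer. The first term of the objective is linear in the flow.

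The second term is the length of a longest path. Its edge lengths are

$$\ell_j(x,x')=\sum_y\Pr\nolimits_\nu(z^j=y)\log T_j(x,y,x'),$$

which are also linear in the flow. So the second term is the least $\psi$ admitting potentials with

$$\psi_0(x)\ge\log b_0(x),\qquad\psi_j(x')\ge\psi_{j-1}(x)+\ell_j(x,x'),\qquad\psi\ge\psi_m(x)+\log f_{a_k}(x),$$

where constraints containing $\log0$ are omitted. Hence $U_a$ is the value of a linear program with $O(mn^2q^B)$ variables and constraints.

Round each logarithm to a rational within $1/2$, and solve the rounded program. Each $F$ has $m+2$ terms, so the resulting value $\tilde U_a$ is within $m+2$ of $U_a$. Put $K=(m+2)\kappa$. Then $2K\le6m\kappa\le\varepsilon k$, and (4) and (5) give

$$R_a\le\tilde U_a+K\le R_a+(\Gamma+\varepsilon)k.\tag{6}$$

Accept if $\tilde U_a+K\le0$ for every $a\ne a_k$. Since $\max_aR_a=-\log M$, this is a test of rate $\Gamma+\varepsilon$. Finally, $q^B=(2n)^{O(\log q/\varepsilon)}$. ∎

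## II Proof of Proposition 1

Take $B=\lceil(14+2c)\kappa/\varepsilon\rceil$. If $k\le B$, then $L=O(\log 2n)$, and exact planning takes polynomial time.

Otherwise, let $\hat f_a(x)$ be the $Q$-value at $\delta_x$ when the state is additionally revealed after every $B$ steps. Backward induction computes it in polynomial time, since each stage expands trees of size $(|\mathcal A||\mathcal Z|)^{O(B)}$.

The inequalities (1) also hold for optimal values $V$, so

$$V(b)\le\sum_xb(x)V(\delta_x)\le nV(b).$$

Rewards are nonnegative. By induction over the revelations, each one therefore multiplies the value by a factor between $1$ and $n$. Thus $f_a\le\hat f_a\le n^{L/B}f_a$.

Using $\hat f$ in Appendix I changes $U_a$ by at most $\kappa L/B$. Add $\lceil\kappa L/B\rceil$ to $K$. Then $2K\le(14+2c)\kappa k/B\le\varepsilon k$, and (6) still holds. ∎

## III Proof of Lemma 1

**The code.** Let $\mathrm{Enc}_0(y)=y$ for $y\in\mathbb F_p$. For $j\ge1$, split $y\in\mathbb F_p^{\{0,1\}^j}$ into halves $y^0,y^1$ according to the first index bit. Let $\mathrm{Enc}_j(y)$ be the concatenation of the $p$ blocks $\mathrm{Enc}_{j-1}(y^0+uy^1)$, for $u\in\mathbb F_p$. Put $\mathrm{Enc}=\mathrm{Enc}_h$. This is the table of the multilinear polynomial with coefficients $y$.

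**The decoder.** On a word of length $p^j$ and an index $i\in\{0,1\}^j$, the decoder returns a value in $\mathbb F_p$ and a confidence in $\{0,\dots,p\}$. For $j=0$, it returns the symbol read, with confidence $p$.

For $j\ge1$, write $i=(i_1,i')$. Decode each block $u$ recursively with index $i'$, obtaining $(v_u,c_u)$. Place $c_u$ tokens on the point $(u,v_u)$. Process the tokens in their order of arrival, as follows.

1. Keep a pile of unpaired tokens, all on one point. A new token joins the pile if the pile is empty or lies on the same point. Otherwise it is paired with a token removed from the pile. The two points of a pair have different first coordinates, so the pair *names* a line $u\mapsto\lambda_0+\lambda_1u$. At most $p$ tokens remain unpaired.
2. Apply the Boyer–Moore vote [11] to the named lines. This one-pass procedure stores one item and one counter, and returns the strict majority item whenever there is one. Call its result $\lambda$, taking the zero line if there are no pairs.
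3. Let $W\le p^2$ be the number of tokens. For any line $\lambda'$, let $W_{\lambda'}$ be the number of tokens on it, and put $H(\lambda')=4W_{\lambda'}-3W$. Return the coefficient $\lambda_{i_1}$, with confidence $\lfloor\max\{H(\lambda),0\}/p\rfloor$.

Let $D_i(w)$ be the value returned at level $h$.

**Error tolerance.** Fix a message $y$. Define the *score* of an output $(v,c)$ to be $c$ if $v=y_i$, and $-3c$ otherwise. We show by induction that, if the input differs from $\mathrm{Enc}_j(y)$ in a fraction $\delta$ of the positions, then

$$\text{score}\ \ge\ p(1-4\delta)-4j.\tag{7}$$

For $j=0$ this holds with equality.

For $j\ge1$, the correct value in block $u$ is $\lambda^*(u)=y^0_{i'}+uy^1_{i'}$, and the coefficient $\lambda^*_{i_1}$ equals $y_i$. The scores of the blocks sum to $W_{\lambda^*}-3(W-W_{\lambda^*})=H(\lambda^*)$. By induction,

$$H(\lambda^*)/p\ge p(1-4\delta)-4(j-1).$$

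It remains to show that the score is at least $H(\lambda^*)/p-4$.

*Case 1: $\lambda=\lambda^*$.* The value is correct, so the score is at least $H(\lambda^*)/p-1$.

*Case 2: $\lambda\ne\lambda^*$ and $H(\lambda)>0$.* Distinct lines share at most one point, so $W_\lambda+W_{\lambda^*}\le W+p$. Hence

$$3H(\lambda)+H(\lambda^*)=8W_\lambda+4(W_\lambda+W_{\lambda^*})-12W\le4p.$$

The score is at least $-3H(\lambda)/p\ge H(\lambda^*)/p-4$.

*Case 3: $\lambda\ne\lambda^*$ and $H(\lambda)\le0$.* The score is zero. There are at least $(W-p)/2$ pairs. Since $\lambda^*$ did not win the vote, at least half of them name another line, and each of those contains a token off $\lambda^*$. So $W-W_{\lambda^*}\ge(W-p)/4$, and

$$H(\lambda^*)=W-4(W-W_{\lambda^*})\le p.$$

This proves (7). For $\delta\le1/5$ and $j=h$, the score is at least $p/5-4h>0$, so the returned value is $y_i$.

**The trellis.** Read the word from left to right. At any time, one block is open at each of the $h$ levels. When a block opens, guess its line $\lambda$. Maintain the pile, the vote and the running value of $H(\lambda)$. When the block closes, abort unless the vote returned the guess.

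Each level stores two lines, one point and three counters of magnitude $O(p^2)$, so it has $p^{O(1)}$ configurations. On every word, exactly one sequence of guesses survives, and it computes $D_i(w)$. Use the joint configurations at each position as a layer, and send the runs with output $v$ to the sink. The construction takes time $p^{O(h)}$. ∎

## IV Proof of Theorem 2

We may assume that $N\ge2$, that the formula has $O(N^3)$ clauses, and that some clause is not a tautology. Put $\delta=\varepsilon/8$. Implied constants may depend on the sensor and on $\varepsilon$.

**Step 1: a constant gap.** Take $h=\lceil\log_2N\rceil$, a prime $p\in(20h,40h)$ and $\ell=p^h$. Index the variables by distinct elements of $\{0,1\}^h$. A word $w\in\mathbb F_p^\ell$ defines an assignment in which variable $i$ is true exactly when $D_i(w)=1$.

Let $\mathcal L$ be the set of words whose assignment violates some clause. It is a union of $O(N^3p^3)$ intersections of at most three languages from Lemma 1. Products and unions of trellises give a trellis for $\mathcal L$ in time $N^{O(1)}p^{O(h)}=N^{O(\log\log N)}$. The language is nonempty, since it contains the encoding of any assignment that violates a clause.

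If the formula is unsatisfiable, then $\mathcal L=\mathbb F_p^\ell$. If $y$ is a satisfying 0/1 assignment, padded with zeros, then by Lemma 1 the word $\mathrm{Enc}(y)$ agrees with each word of $\mathcal L$ in less than $4/5$ of the positions.

**Step 2: amplification.** For $\mathcal K\subseteq\mathbb F_p^\ell$, define languages $\mathcal K^{[j]}$ of length $\ell^j$ over the alphabet $\mathbb F_p^j$. Start with $\mathcal K^{[1]}=\mathcal K$. To form a word of $\mathcal K^{[j+1]}$, choose $w\in\mathcal K$ and $v^1,\dots,v^\ell\in\mathcal K^{[j]}$. Attach $w_i$ to every symbol of $v^i$, and concatenate the results. A trellis is obtained by replacing each edge of the trellis for $\mathcal K$ with a relabelled copy of the trellis for $\mathcal K^{[j]}$.

Choose a constant $J\ge1$ with $(4/5)^J\Gamma\le\delta$, and put

$$\mathcal U=(\mathbb F_p^\ell)^{[J]},\qquad\mathcal V=\mathcal L^{[J]}.$$

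Both have trellises with at most $E=N^{O(\log\log N)}$ edges. Delete all edges that lie on no source–sink path.

If the formula is unsatisfiable, then $\mathcal U=\mathcal V$. Otherwise, let $w^*\in\mathcal U$ be formed by choosing $\mathrm{Enc}(y)$ at every stage. At each stage, a word of $\mathcal V$ can agree with $w^*$ only inside blocks whose attached symbols agree, and these are at most $4/5$ of the blocks. By induction, $w^*$ agrees with each word of $\mathcal V$ in at most a fraction $(4/5)^J$ of the positions.

**Step 3: emitting symbols through the sensor.** By continuity, some $\mu$ with rational probabilities has value $\gamma\in[\Gamma-\delta,\Gamma]$ in (3). Write it as the uniform distribution on a list $(s_i,o_i)_{i\in\mathbb Z_g}$, with repetitions allowed. Put $\eta=\mathbb E_i\log s_i(o_i)$. For independent uniform $i,i'$, we then have $\mathbb E\log s_i(o_{i'})=\eta-\gamma$.

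Identify the symbols of $\mathbb F_p^J$ with distinct strings $\chi\in\{0,1\}^d$, where $d=O(\log p)$. For $c\in\mathbb Z_g^{d+1}$, let

$$\varphi_c(\chi)=c_0+\sum_{l=1}^dc_l\chi_l\pmod g.$$

If $\chi\ne\chi'$ and $c$ is uniform, the pair $(\varphi_c(\chi),\varphi_c(\chi'))$ is uniform on $\mathbb Z_g^2$. Indeed, some $c_l$ has coefficient $\pm1$ in the difference, and $c_0$ makes the first entry uniform independently of the difference.

Let $B$ be the least positive multiple of $g^{d+1}$ with $\delta B\ge\log E$. Crossing a trellis edge takes $B$ time steps, which run equally often through all values of $c$. On an edge labelled $\chi$, the observation at a step with index $c$ has law $s_{\varphi_c(\chi)}$.

Let $\zeta(\chi')\in\bar{\mathcal Z}^B$ be the sequence that shows $o_{\varphi_c(\chi')}$ at each such step. Its log-likelihood on an edge labelled $\chi$ is

$$B\eta\quad\text{if }\chi=\chi',\qquad B(\eta-\gamma)\quad\text{otherwise}.\tag{8}$$

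Put $k=B\ell^J$. In either trellis, consider the walk from the source that chooses uniformly among outgoing edges. It spells a word of the language, and each such word has probability at least $E^{-\ell^J}\ge e^{-\delta k}$. Let $P_{\mathcal U}$ and $P_{\mathcal V}$ be the resulting laws of the $k$ observations. The likelihood $\Pr(z\mid w)$ depends only on the word $w$ spelled.

If the formula is unsatisfiable, then $\mathcal U=\mathcal V$. So for every $z$,

$$P_{\mathcal V}(z)\ge e^{-\delta k}\max_{w\in\mathcal V}\Pr(z\mid w)\ge e^{-\delta k}P_{\mathcal U}(z).\tag{9}$$

If it is satisfiable, let $z^*$ be obtained by applying $\zeta$ to each symbol of $w^*$. By (8),

$$P_{\mathcal U}(z^*)\ge e^{(\eta-\delta)k},\qquad P_{\mathcal V}(z^*)\le e^{(\eta-\gamma+(4/5)^J\gamma)k}\le e^{(\eta-\Gamma+2\delta)k}.$$

Therefore

$$P_{\mathcal U}(z^*)\ge e^{(\Gamma-3\delta)k}P_{\mathcal V}(z^*).\tag{10}$$

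**Step 4: the POMDP.** The states are a start state, an absorbing state, and the triples (trellis, edge, step within the edge). The start and absorbing states use an arbitrary row of $\mathcal S$.

Fix a rational $\omega_0\in[e^{-(\Gamma-5\delta)},e^{-(\Gamma-7\delta)}]$. The first transition selects the trellis of $\mathcal U$ or that of $\mathcal V$, with odds $\omega=\omega_0^k$ to $1$, and enters its first edge. The state follows the walk through time $k$ and is then absorbed. Actions affect no transition.

The actions are *continue* and *stop*, and the plan is always to continue. The rewards, which are functions of the state because the state determines the time, are as follows.

- Before time $k$, continuing earns $1$.
- At time $k$, continuing earns $1$ in the trellis of $\mathcal V$, and stopping earns $1$ in the trellis of $\mathcal U$.
- All other rewards are $0$.

Continuing is thus optimal before time $k$. At time $k$, for every $L$, the two $Q$-values are the posterior probabilities of the two trellises. They are positive, they sum to $1$, and

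$$\frac{Q(b_k^z,\mathrm{continue})}{Q(b_k^z,\mathrm{stop})}=\frac{P_{\mathcal V}(z)}{\omega P_{\mathcal U}(z)}.$$

In the unsatisfiable case, (9) gives $M\ge e^{(\Gamma-8\delta)k}=e^{(\Gamma-\varepsilon)k}$. In the satisfiable case, (10) shows that the ratio at $z^*$ is at most $e^{-2\delta k}=e^{-\varepsilon k/4}$. This proves both items.

We have $B=(\log N)^{O(1)}$ and $O(EB)$ states, and $\omega$ has $O(k)$ bits. So the construction takes time $N^{O(\log\log N)}$.

**Consequences.** A test of rate $\Gamma-\varepsilon$ accepts this instance exactly when the formula is unsatisfiable, and its planner calls are trivial to answer. A polynomial-time test would therefore decide 3-SAT in time $N^{O(\log\log N)}$.

The instance has size at most $N^{C\log\log N}$ for a constant $C$ and all large $N$. A test running in time $\exp(I^{c/\log\log I})$ with $c<1/C$ would decide 3-SAT in time $\exp(O(N^{cC}))=2^{o(N)}$. This contradicts the Exponential Time Hypothesis. ∎

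## V Proof of Corollary 1

Appendix I uses only homogeneity, positivity and (1) for the two functions being compared. The function $u\mapsto\sum_xu(x)$ has these properties with $f\equiv1$, and it equals $1$ on beliefs. Placing it in the denominator of $R_a$ turns (6) into the required upper bound on $\max_zQ(b_k^z,a)$. Placing it in the numerator gives the lower bound on $\min_zQ(b_k^z,a)$.

For hardness, run Appendix IV with $\varepsilon/2$ in place of $\varepsilon$, so that $\delta=\varepsilon/16$. We may assume that $k\ge N$ is large.

The value $\max_zQ(b_k^z,\mathrm{stop})$ is at most $e^{-(\Gamma-\varepsilon/2)k}$ for unsatisfiable formulas, and at least $1/2$ for satisfiable ones.

Now take $\omega=1$ instead. By (9) and (10), the value $\min_zQ(b_k^z,\mathrm{continue})$ is at least $e^{-\delta k}/2$ for unsatisfiable formulas, and at most $e^{-(\Gamma-3\delta)k}$ for satisfiable ones.

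Both gaps exceed $e^{(\Gamma-\varepsilon)k}$ for large $k$, so either approximation would decide satisfiability. ∎

## VI Proof of Proposition 2

Exchanging the two samples in (3) gives

$$\Gamma=\frac12\max_\mu\ \mathbb E\log\frac{s(z)s'(z')}{s(z')s'(z)}.$$

The logarithm is at most $\Delta$, and it vanishes when $z=z'$. This event has probability at least $1/q$, so $\Gamma\le(1-1/q)\Delta/2$. Also $\Delta\le2\log\rho$.

The uniform distribution on two pairs $(s,z),(s',z')$ attaining $\Delta$ has value $\Delta/4$, which gives the lower bound.

For the symmetric sensor, take $\mu$ uniform on the pairs $(s_z,z)$. The expression inside (3) equals $\log\rho$ when $z\ne z'$, and $0$ otherwise. Its expectation is $(1-1/q)\log\rho$, which meets the upper bound. ∎
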